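# A Short Proof of the Characterization of Best N Term Approximation Spaces for Tensor Product Wavelet Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Nitsche's theorem on best $N$ term approximation by tensor product wavelets. Let $\alpha>0$ and $q^{-1}=\alpha+\frac12$. If the univariate wavelets characterize $L_2$ and $B^\alpha_q(L_q)$ through the usual coefficient norms, then

$$A^\alpha_q(L_2([0,1]^d))=B^\alpha_q(L_q([0,1]))\otimes_q\cdots\otimes_q B^\alpha_q(L_q([0,1])).$$

If they also characterize $H^1$ and $B^{\alpha+1}_q(L_q)$, then $A^\alpha_q(H^1([0,1]^d))$ is an intersection of $d$ tensor products of Besov spaces. One elementary argument computes the tensor quasi-norm for all $q$. Neither duality nor interpolation is used.

*AMS classification:* 41A25, 41A63, 46A16.

*Key words and phrases:* Best $N$ term approximation, Tensor product wavelets, Besov spaces, Quasi-Banach spaces.

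## 1. Introduction

This paper concerns the functions on the unit cube that can be approximated at a prescribed rate by $N$ freely chosen products of univariate wavelets. Such rates are the benchmark for adaptive sparse grid methods. Assuming wavelet norm equivalences on the interval, Nitsche [9, Theorems 5 and 6] identified the approximation spaces in $L_2$ with tensor products of Besov spaces, and those in $H^1$ with intersections of such products.

Most of his proof goes into the tensor product. For $q\ge1$ he refers to the Banach space theory in [7]. For $q<1$ he develops a substitute for the Hahn–Banach theorem, verifies the quasi-norm axioms and the cross-norm property, and constructs an isometry between sequence spaces. The theorem then follows from Jackson and Bernstein inequalities at a higher smoothness and real interpolation.

The closest later work is that of Sickel and Ullrich [11], [12], who identify tensor products of Besov spaces by way of weighted sequence spaces. They use the $q$-nuclear norm for $q>1$ and the projective $q$-norm for $q\le1$; see the summary in [8, Section 5], and [4] for more general quasi-Banach spaces. The shortest earlier route to Nitsche's theorem that we know combines this theory with the description of approximation spaces in $\ell_2$ due to Stechkin [13] and Pietsch [10]. Harbrecht and von Rickenbach [5] treat other Sobolev norms, again using Jackson and Bernstein inequalities.

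Our purpose is to prove both of Nitsche's theorems, under his univariate assumptions, without any theory of tensor norms. We keep the idea of identifying both sides with $\ell_q$. The simplification lies in Section 4, where a tensor is viewed as a matrix. Its rows bound the cost of every representation from below, and its columns supply one finite representation that nearly attains this bound. The argument uses no triangle inequality for the tensor functional, no linear functionals and no distinction between $q<1$ and $q\ge1$. That the functional is a quasi-norm is a consequence of the computation and need not be proved first.

Slicing a tensor along one index is a classical device, found in [7] and in the last part of the proof of [9, Theorem 4]. What we add is the finite representation (7), which makes slicing sufficient. The other two ingredients, Lemmas 1 and 2, are known, and we prove each in a few lines. The cases $L_2$ and $H^1$ are handled together.

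## 2. Notions from Approximation Theory

Scalars are real and index sets are countable. We write $a\sim b$ if each quantity is bounded by a constant multiple of the other, with constants independent of the element considered.

Given a family $(e_\mu)$ in a Hilbert space $H$, let $\sigma_N(f)_H$ be the distance from $f$ to the set of linear combinations of at most $N$ of the $e_\mu$. The space $A^\alpha_q(H)$ consists of the $f\in H$ for which

$$\|f\|_{A^\alpha_q(H)}:=\|f\|_H+\Big(\sum_{N\ge1}\frac{(N^\alpha\sigma_N(f)_H)^q}{N}\Big)^{1/q}$$

is finite. Multiplying the $e_\mu$ by nonzero scalars does not change it.

**Definition 1.** Let $0<q<\infty$. A family $(e_\mu)_{\mu\in I}$ in a quasi-Banach space $X$ is an *$\ell_q$-basis* if $c\mapsto\sum_\mu c_\mu e_\mu$ is an isomorphism of $\ell_q(I)$ onto $X$.

Equivalently, the family has dense span and $\|\sum c_\mu e_\mu\|_X\sim\|c\|_{\ell_q}$ for finite sums. An $\ell_2$-basis of a Hilbert space is a Riesz basis.

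The next lemma goes back to [13] and [10]; see also [2, Theorem 4]. The beta integral in its proof also appears in Bennett's sharp constant, for which see [1], [6].

**Lemma 1.** *Let $\alpha>0$ and $q^{-1}=\alpha+\frac12$, and let $(e_\mu)$ be an $\ell_2$-basis of $H$. For every $f=\sum c_\mu e_\mu\in H$,*

$$\|f\|_{A^\alpha_q(H)}\sim\|c\|_{\ell_q},$$

*where both sides may be infinite.*

**Proof.** Let $b_1\ge b_2\ge\cdots$ be the decreasing rearrangement of $(c_\mu^2)$. Put $S_N=\sum_{n>N}b_n$ and $p=q/2\in(0,1)$. Since $\sigma_N(f)_H^2\sim S_N$ and $\alpha q-1=-p$, we must show that

$$S_0^p+\sum_{N\ge1}N^{-p}S_N^p\sim\sum_{n\ge1}b_n^p.$$

Both directions come from the inequality

$$S_N\ge(n-N)\,b_n,\qquad n>N\ge0.\tag{1}$$

It gives $S_0\ge b_1$ and $S_N/N\ge b_{2N}\ge b_{2N+1}$, whence $\sum b_n^p\le S_0^p+2\sum_{N\ge1} N^{-p}S_N^p$.

Conversely, since $p-1<0$, (1) gives, with zero terms omitted,

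$$S_N^p=\sum_{n>N}b_nS_N^{p-1}\le\sum_{n>N}(n-N)^{p-1}b_n^p.$$

Thus $S_0^p\le\sum b_n^p$, and

$$\sum_{N\ge1}N^{-p}S_N^p\le\sum_{n\ge2}b_n^p\sum_{N=1}^{n-1}N^{-p}(n-N)^{p-1}.$$

The $N$th term of the inner sum is at most the integral of $\tau^{-p}(n-1-\tau)^{p-1}$ over $(N-1,N)$. After a dilation, the inner sum is therefore at most $\int_0^1\tau^{-p}(1-\tau)^{p-1}\,d\tau<\infty$. ∎

## 3. The Tensor Product Wavelet Basis

Fix $d\ge2$, $s\in\{0,1\}$, $\alpha>0$ and $q^{-1}=\alpha+\frac12$, so that $0<q<2$. Write $\Omega=[0,1]^d$ and $H^0=L_2$. We abbreviate the usual Besov space $B^\beta_q(L_q([0,1]))$, defined by moduli of smoothness, to $B^\beta$.

Let $(\psi_\mu)_{\mu\in\nabla}$ be a univariate wavelet system, and let $|\mu|\ge0$ denote the level of $\psi_\mu$. Our only assumption is the following.

> **(W$_s$)** For $t\in\{0,s\}$, the family $(2^{-t|\mu|}\psi_\mu)$ is an $\ell_2$-basis of $H^t([0,1])$ and an $\ell_q$-basis of $B^{\alpha+t}$.

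**Remark 1.** These are the univariate assumptions of [9]. Condition (W$_0$) consists of the norm equivalences (3) and (4) of that paper, which an $\alpha_0$-basis satisfies for $0<\alpha<\alpha_0$. Condition (W$_1$) adds the two univariate equivalences on which [9, Section 6] is based, used there for $0<\alpha<\alpha_0-1$. As in [9], the equivalences are understood to characterize the spaces, so the wavelets span them.

For $\lambda=(\lambda_1,\dots,\lambda_d)\in\nabla^d$ set

$$\psi_\lambda(\xi)=\psi_{\lambda_1}(\xi_1)\cdots\psi_{\lambda_d}(\xi_d),\qquad w_\lambda=\max_{1\le k\le d}2^{s|\lambda_k|}.$$

The following fact is standard; compare [3].

**Lemma 2.** *Under* (W$_s$), *the family $(\psi_\lambda)$ is an $\ell_2$-basis of $L_2(\Omega)$, and $(w_\lambda^{-1}\psi_\lambda)$ is an $\ell_2$-basis of $H^s(\Omega)$.*

**Proof.** The first assertion is the case $s=0$ of the second. Let $u=\sum c_\lambda\psi_\lambda$ be a finite sum, and fix $k$. Apply the univariate $H^s$ equivalence in the variable $\xi_k$ and integrate over the other variables. Then apply the univariate $L_2$ equivalence in each of these in turn. By Fubini's theorem every step replaces one integration by a summation, and we obtain

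$$\|u\|_{L_2(\Omega)}^2+s\|\partial_ku\|_{L_2(\Omega)}^2\sim\sum_\lambda4^{s|\lambda_k|}c_\lambda^2,$$

where the derivative term is absent if $s=0$. Summing over $k$ gives $\|u\|_{H^s(\Omega)}^2\sim\sum w_\lambda^2c_\lambda^2$.

The map $(g_1,\dots,g_d)\mapsto g_1(\xi_1)\cdots g_d(\xi_d)$ is continuous from $H^s([0,1])^d$ to $H^s(\Omega)$. Hence the closed span of the $\psi_\lambda$ contains all polynomials, and these are dense in $H^s(\Omega)$. ∎

## 4. The Tensor Product of Spaces with an $\ell_q$-Basis

In this section $q$ is any number in $(0,\infty)$.

**Definition 2.** Let $X$ and $Y$ be quasi-Banach spaces. For $y_1,\dots,y_n\in Y$ put

$$M(y_1,\dots,y_n)=\sup\Big\{\Big\|\sum_ia_iy_i\Big\|_Y:\ \sum_i|a_i|^q\le1\Big\}.\tag{2}$$

For $z$ in the algebraic tensor product $X\otimes Y$ put

$$\|z\|_\otimes=\inf\Big\{\Big(\sum_i\|x_i\|_X^q\Big)^{1/q}M(y_1,\dots,y_n):\ z=\sum_{i=1}^nx_i\otimes y_i\Big\}.\tag{3}$$

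When this is a quasi-norm, $X\otimes_qY$ denotes the completion.

For $q\ge1$, (3) is the $q$-nuclear norm of [7], to which [9, Theorem 3] refers. For $q<1$ it is the functional of [9, Theorem 4]. (Replacing the first factor by its maximum with $(\sum\|y_i\|_Y^q)^{1/q}$ gives the same infimum: pass to $\tau x_i$ and $y_i/\tau$ and let $\tau\to\infty$.)

**Theorem 1.** *Let $(e_\mu)_{\mu\in I}$ and $(f_\nu)_{\nu\in J}$ be $\ell_q$-bases of $X$ and $Y$. Then $\|\cdot\|_\otimes$ is a quasi-norm, and $(e_\mu\otimes f_\nu)$ is an $\ell_q$-basis of $X\otimes_qY$. Moreover, $\ell_q(I)\otimes_q\ell_q(J)=\ell_q(I\times J)$ isometrically.*

**Proof.** Passing to equivalent quasi-norms on $X$ and $Y$ changes each product in (3) by a factor bounded above and below. We may therefore assume that $X=\ell_q(I)$ and $Y=\ell_q(J)$, with the unit vectors as bases.

Regard $z=\sum x_i\otimes y_i$ as the matrix $z(\mu,\nu)=\sum_ix_i(\mu)y_i(\nu)$. This identification is injective, as one sees by choosing the $y_i$ linearly independent. All finitely supported matrices occur, and they are dense in $\ell_q(I\times J)$. So every assertion follows from

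$$\|z\|_\otimes=\|z\|_{\ell_q(I\times J)}.\tag{4}$$

*Rows.* In any representation of $z$, row $\mu$ equals $\sum_ix_i(\mu)y_i$. By (2),

$$\|z(\mu,\cdot)\|_{\ell_q}^q\le M(y_1,\dots,y_n)^q\sum_i|x_i(\mu)|^q.\tag{5}$$

Summing over $\mu$ and taking the infimum gives $\|z\|_{\ell_q(I\times J)}\le\|z\|_\otimes$.

*Columns.* Let $\varepsilon>0$. Take a representation of $z$, and move a scalar factor from the $x_i$ to the $y_i$ so that $\sum\|x_i\|_{\ell_q}^q\le\varepsilon$. Since $\sum_i|y_i|\in\ell_q(J)$, there is a finite set $F\subset J$ with

$$\sum_{\nu\notin F}\Big(\sum_i|y_i(\nu)|\Big)^q\le1.\tag{6}$$

Let $y_i'$ be $y_i$ with its entries in $F$ replaced by zero. The coefficients in (2) satisfy $|a_i|\le1$, so (6) implies $M(y_1',\dots,y_n')\le1$. Splitting off the columns in $F$ gives the finite representation

$$z=\sum_{\nu\in F}z(\cdot,\nu)\otimes f_\nu+\sum_{i=1}^nx_i\otimes y_i'.\tag{7}$$

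The unit vectors $f_\nu$ in (7) are supported in $F$, and the $y_i'$ outside $F$. Hence, for all scalars $a_\nu$ and $a_i'$,

$$\Big\|\sum_{\nu\in F}a_\nu f_\nu+\sum_ia_i'y_i'\Big\|_{\ell_q}^q=\sum_{\nu\in F}|a_\nu|^q+\Big\|\sum_ia_i'y_i'\Big\|_{\ell_q}^q\le\sum_{\nu\in F}|a_\nu|^q+\sum_i|a_i'|^q.$$

Thus the second factors in (7), taken together, have $M\le1$, and

$$\|z\|_\otimes^q\le\sum_{\nu\in F}\|z(\cdot,\nu)\|_{\ell_q}^q+\sum_i\|x_i\|_{\ell_q}^q\le\|z\|_{\ell_q(I\times J)}^q+\varepsilon.$$

Letting $\varepsilon\to0$ proves (4). ∎

By induction, a $q$-tensor product of $d$ spaces with $\ell_q$-bases has the products of the basis elements as an $\ell_q$-basis, however it is bracketed.

**Remark 2.** Theorem 1 contains Theorem 3 and the second part of Theorem 4 of [9]. The first part of the latter says that (3) is a $q$-quasi-norm when $q<1$ and $X,Y$ are "placid" $q$-quasi-Banach spaces. We do not need this, but for completeness we record a condensed form of Nitsche's argument.

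Here $M(y_1,\dots,y_n)=\max\|y_i\|$, so $\|z\|_\otimes^q=\inf\sum\|x_i\|^q\|y_i\|^q$, which is subadditive. If $z\neq0$, write $z=\sum u_j\otimes v_j$ with $u_1\ne0$ and the $v_j$ linearly independent. Let $\delta>0$ be the distance from $v_1$ to the span of the other $v_j$. For any representation $z=\sum x_i\otimes y_i$, placidity provides, by definition, a linear functional $\varphi$ with $\varphi(u_1)=\|u_1\|$ and $\sum|\varphi(x_i)|^q\le C\sum\|x_i\|^q$, where $C$ depends only on $X$. Then

$$\delta\|u_1\|\le\Big\|\sum\varphi(u_j)v_j\Big\|=\Big\|\sum\varphi(x_i)y_i\Big\|\le C^{1/q}\Big(\sum\|x_i\|^q\Big)^{1/q}M(y_1,\dots,y_n),$$

so $\|z\|_\otimes>0$.

## 5. Approximation in $L_2$ and $H^1$

We return to the setting of Section 3 and assume (W$_s$).

**Definition 3.** For $1\le k\le d$ let

$$T_k=B^{\alpha+s\delta_{1k}}\otimes_q\cdots\otimes_qB^{\alpha+s\delta_{dk}},$$

where $\delta_{ik}$ is the Kronecker symbol.

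These spaces consist of functions on $\Omega$ in a natural way. By Theorem 1, the elements of $T_k$ are exactly the series $f=\sum c_\lambda\,\psi_{\lambda_1}\otimes\cdots\otimes\psi_{\lambda_d}$ for which the right-hand side of

$$\|f\|_{T_k}^q\sim\sum_\lambda2^{sq|\lambda_k|}|c_\lambda|^q\tag{8}$$

is finite. Since $\ell_q\subset\ell_2$, Lemma 2 shows that $f\mapsto\sum c_\lambda\psi_\lambda$ is a continuous injection of $T_k$ into $L_2(\Omega)$. We identify $T_k$ with its image.

This injection sends $g_1\otimes\cdots\otimes g_d$ to $g_1(\xi_1)\cdots g_d(\xi_d)$. That is clear for finite wavelet sums $g_i$, and it follows in general by continuity. Indeed, the wavelet series of $g_i$ in its Besov space also converges in $L_2$, and the two limits agree because both convergences imply convergence in $L_q$.

**Theorem 2.** *Let $s\in\{0,1\}$, $\alpha>0$ and $q^{-1}=\alpha+\frac12$, and assume* (W$_s$). *For best $N$ term approximation from $(\psi_\lambda)_{\lambda\in\nabla^d}$,*

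$$A^\alpha_q(H^s([0,1]^d))=\bigcap_{k=1}^dT_k,$$

*and $\|f\|_{A^\alpha_q(H^s)}\sim\max_k\|f\|_{T_k}$.*

**Proof.** Let $f=\sum c_\lambda\psi_\lambda\in L_2(\Omega)$, and let the quasi-norm of a space be infinite outside that space. Summing (8) over $k$ gives

$$\max_k\|f\|_{T_k}\sim\|(w_\lambda c_\lambda)\|_{\ell_q}.$$

By Lemma 2, $f\in H^s(\Omega)$ if and only if $(w_\lambda c_\lambda)\in\ell_2$. In that case the numbers $w_\lambda c_\lambda$ are the coefficients of $f$ in the $\ell_2$-basis $(w_\lambda^{-1}\psi_\lambda)$, and Lemma 1 gives

$$\|f\|_{A^\alpha_q(H^s)}\sim\|(w_\lambda c_\lambda)\|_{\ell_q}.$$

If $f\notin H^s(\Omega)$, both sides of the last relation are infinite, because $\ell_q\subset\ell_2$. ∎

**Remark 3.** For $s=0$ every $T_k$ equals $B^\alpha\otimes_q\cdots\otimes_qB^\alpha$, the space $\hat B^\alpha_q([0,1]^d)$ of [9]. For $s=1$ the intersection is the space $\tilde B^\alpha_q([0,1]^d)$ of [9]. By Remark 1, Theorem 2 therefore contains [9, Theorem 5] for all $0<\alpha<\alpha_0$ and [9, Theorem 6] for all $0<\alpha<\alpha_0-1$. The univariate equivalences are needed only for the given $\alpha$, whereas the interpolation argument also requires them for a larger value.
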